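# Why Are Planar Hopfield Networks Without Thresholds Easy to Stabilize?

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given of the theorem of Parberry and Tseng that a stable state of a planar Hopfield network can be computed in polynomial time. States are ±1 and weights are arbitrary integers. Like the original argument, the proof requires that the thresholds be zero or, more generally, that the network stay planar when they are drawn as edges to a bias node. It uses neither a matching algorithm nor linear programming, only greedy descent on a table of edge sets. A separate argument shows that with arbitrary thresholds the planar problem is PLS-complete. The condition on thresholds, which the original statement omits, therefore cannot be dropped unless all of PLS is solvable in polynomial time.

## 1 Introduction

Why can a computer stabilize a planar Hopfield network quickly, when a Hopfield network may itself need exponential time (Haken and Luby [7])? Parberry and Tseng [15, Theorem 3.1] answer by appealing to the planar maximum cut algorithm of Hadlock [6], and all of the difficulty lies behind that citation. Hadlock passes to a parity problem in the dual graph, now called the minimum T-join problem. Shortest paths reduce this to weighted perfect matching, which is solved by the primal-dual blossom algorithm (see Edmonds and Johnson [3]). Later treatments also rest on weighted matching (Liers and Pardella [12], Glass and Feder [5]), or on linear programming and a polyhedral theorem (Barahona [2]).

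We keep the passage to the dual and replace everything after it. Our algorithm stores one edge set for each dual vertex and makes simple exchanges as long as a single function decreases. One short lemma shows that it can stop only at an optimum. It is slower than the matching algorithms, but it has no blossoms, alternating trees, or dual variables to maintain.

The closest earlier work is by Sebő [18, 19], whose T-join algorithm avoids shrinking and also constructs a cut packing and a structural decomposition. The ideas of considering one join for each vertex, improving joins by symmetric differences, and certifying optimality by level sets are his. Lovász and Plummer [13] describe a related algorithm that keeps a list of matchings. Our simplification is a strictly concave objective that forces any two stored sets to differ by exactly one path. The required structure then follows in a few lines, directly for weighted graphs, and the algorithm never computes it. Large weights are handled by standard bit scaling (Edmonds and Karp [4], Schulz, Weismantel, and Ziegler [17]).

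The scope of the theorem needs care. Its statement in [15] does not restrict thresholds, but the reduction to maximum cut turns thresholds into edges at an extra node, and Hadlock's algorithm needs the resulting graph to be planar. We prove the theorem for all networks that meet this condition. We do not prove it for arbitrary thresholds, and we show that doing so would put all of PLS in polynomial time.

Three sections follow. Section 2 fixes definitions. Section 3 gives the complete new proof. Section 4, which that proof does not use, treats arbitrary thresholds.

## 2 Background

We first describe the networks and then the complexity theory needed in Section 4.

### 2.1 Hopfield Networks

A Hopfield network [9] is a graph with integer edge weights w_uv and integer thresholds θ_v, written in binary. A *state* assigns s_v = ±1 to each node. It is *stable* if, for every v, we have s_v = +1 exactly when Σ_u w_uv s_u > θ_v. Its *energy* is

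−Σ_{uv} w_uv s_u s_v + Σ_v θ_v s_v.

Every stable state is a *local minimum*, meaning that no flip of a single node lowers the energy.

The *augmented graph* has an additional *bias node*, joined by an edge of weight −θ_v to each v with θ_v ≠ 0. When the bias node is +1, these edges supply the threshold terms of the energy. The augmented graph is planar, for example, if the network is planar and all thresholds are zero, or if the nodes with nonzero thresholds lie on one face.

### 2.2 PLS-completeness

The class PLS of local search problems was introduced by Johnson, Papadimitriou, and Yannakakis [10]. They proved the following problem, FLIP, to be PLS-complete: given a Boolean circuit computing a nonnegative integer F(x) in binary, find an input x such that no change of one bit increases F. The stable state problem belongs to PLS, and is complete on unrestricted graphs (Schäffer and Yannakakis [16]).

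## 3 Planar Hopfield Networks

**Theorem 3.1** *For a Hopfield network whose augmented graph is planar, a stable state of minimum energy can be found in polynomial time.*

We first solve a parity problem. Let H be a connected graph with n vertices, m edges, and nonnegative integer edge costs c. Parallel edges are allowed, but loops are not. Write ⊕ for symmetric difference, and identify a vertex or edge with its singleton. For an edge set J, let c(J) be its total cost and ∂J its set of odd-degree vertices. Then ∂(J ⊕ K) = ∂J ⊕ ∂K.

Fix a vertex set T, and call J a *v-join* if ∂J = T ⊕ v. A *table* consists of one v-join J_v for every vertex v. For u ≠ v we have ∂(J_u ⊕ J_v) = {u, v}, so J_u ⊕ J_v contains a path between u and v. Choose one and call it P_uv = P_vu.

A *candidate* is a set J_u ⊕ A ⊕ B, where A is empty or a subpath of some P_uv, and B has at most two edges. A *move* replaces an entry J_z by a candidate that is a z-join. All moves can be listed in polynomial time.

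Let k_e be the number of entries containing edge e, let M = mn² + 1, and define

Φ = Σ_e (M c(e) k_e − k_e²) = M Σ_v c(J_v) − Σ_e k_e².

Since 0 ≤ Σ_e k_e² < M, any move that makes an entry cheaper decreases Φ.

**Lemma 3.2** *If no move decreases Φ, then every J_v is a cheapest v-join.*

PROOF: Put p(v) = c(J_v). By hypothesis, a candidate that is a z-join costs at least p(z). Define the *height* of a vertex v and of an edge e = uv by

h(v) = 2p(v),  h(e) = p(u) + p(v) + c(e).

We make three observations.

(a) *J_u ⊕ J_v is exactly the path P_uv.*

Suppose the remainder Z is nonempty. The sets J_u ⊕ Z = J_v ⊕ P_uv and J_v ⊕ Z = J_u ⊕ P_uv are candidates to replace J_u and J_v respectively. Each edge of Z lies in exactly one of J_u and J_v, so these two moves change the vector (k_e) by opposite nonzero vectors. As Φ is strictly concave in this vector, one of the moves decreases it.

(b) *If e = uv, then h(u) ≤ h(e), with equality if e ∈ J_u.*

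The u-join J_v ⊕ e gives p(u) ≤ p(v) + c(e). If e ∈ J_u, the v-join J_u ⊕ e gives p(v) ≤ p(u) − c(e).

(c) *If e = uv, then h(f) ≤ h(e) for every edge f of P_uv.*

By symmetry assume f ∈ J_v. Write f = xy with x nearer to u on the path, and let A be the subpath from u to x. Then J_u ⊕ A is an x-join and J_v ⊕ A ⊕ f ⊕ e is a y-join. Since f ∈ J_v ⊕ A,

p(x) + p(y) ≤ c(J_u ⊕ A) + c(J_v ⊕ A) − c(f) + c(e).

The first two terms on the right sum to p(u) + p(v), because A ⊆ J_u ⊕ J_v. This proves (c).

For each integer λ, the vertices and edges of height at most λ form a subgraph H_λ, by (b). Let D be a component of H_λ and let K be any edge set of H. Define d_D(K) to be the sum, over the vertices x of D, of the number of edges of K at x that are not edges of D.

An edge e = uv of K is counted at u for h(e) − h(u) values of λ, and at v for h(e) − h(v) values. These numbers add up to 2c(e). Hence

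2c(K) = Σ_λ Σ_D d_D(K).  (1)

Also, d_D(K) has the parity of the number of vertices of ∂K in D, and this is the same for all v-joins K. It therefore suffices to show that d_D(J_v) ≤ 1 always, for then J_v minimizes every term of (1).

*Suppose v is in D.* By (a) and (c), the entries at the two ends of an edge of D differ by a path in H_λ, and hence in D. Since D is connected, all the entries J_x with x in D agree outside the edges of D. By (b), every edge of J_x at x belongs to D. Thus every edge of J_v at any vertex x of D belongs to D, and d_D(J_v) = 0.

*Suppose v is not in D.* Choose x in D. Follow the path J_v ⊕ J_x from v to its first vertex z in D, and call this segment Q. Since J_x and J_z agree outside D, we have Q ⊆ J_v ⊕ J_z. By (a), the latter set is itself a path from v to z, so it equals Q. Thus J_v = J_z ⊕ Q, and d_D(J_z) = 0 gives d_D(J_v) = 1. □

**Lemma 3.3** *Given H, c, and an edge set N, a cheapest J with ∂J = ∂N can be found in polynomial time.*

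PROOF: Choose a vertex r and put T = ∂N ⊕ r, so that we seek a cheapest r-join. Initialize J_v to N ⊕ (any path from r to v).

Let all costs be less than 2^L, and put c_i(e) = ⌊c(e)/2^i⌋. Every entry is optimal for c_L = 0. For i = L − 1, …, 0 in turn, use the costs c_i and make moves that decrease Φ until none remains. By Lemma 3.2, each phase ends with all entries optimal.

At the start of phase i, every v-join K satisfies

c_i(J_v) ≤ 2c_{i+1}(J_v) + m ≤ 2c_{i+1}(K) + m ≤ c_i(K) + m.

So the integer Φ starts within M(nm + 1) of its minimum, and the phase makes at most that many moves. □

PROOF OF THEOREM 3.1: We use two textbook facts. A planar graph can be embedded in polynomial time [8]. In a connected plane graph, an edge set is a cut (possibly empty) if and only if it has even degree at every vertex of the dual [20].

Regard the augmented graph as a network with zero thresholds, and treat each component separately. Let H be its dual, let c(e) = |w_e|, and let N be the set of edges of negative weight. For a state s, let C be the cut between its +1 and −1 nodes, and put J = N ⊕ C. An edge contributes c(e) to the energy if it is in J, and −c(e) otherwise. The energy is therefore 2c(J) minus a constant.

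By duality, the sets J that arise are exactly those with ∂J = ∂N in H. Loops of H do not affect ∂ and may be left out of J. Lemma 3.3 finds a cheapest J, and the cut N ⊕ J gives a state of minimum energy. Negating all nodes if necessary makes the bias node +1.

At minimum energy, a node can violate stability only by being +1 with Σ_u w_uv s_u = θ_v. Change such nodes to −1 one at a time. The energy stays minimum and no node changes twice, so we reach a stable state. □

## 4 PLS-completeness with Arbitrary Thresholds

We now reduce FLIP to planar networks with unrestricted thresholds. The use of two copies of a circuit and a selector follows Krentel [11] and Schäffer and Yannakakis [16]. The additional ingredient is a planar cell that lets a weak control signal cross a strong wire.

In this section nodes take values 0 and 1, and a *literal* is a node v or its negation ¬v = 1 − v. Up to scaling and an additive constant, any rational quadratic polynomial in the nodes is the energy of a Hopfield network whose edges are its quadratic monomials. We build such a polynomial from *rules* and *wishes*.

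| Kind | Notation | Term |
|---|---|---|
| rule | v ≤ ℓ_1 ∧ … ∧ ℓ_r, with r ≤ 3 | v Σ_i (1 − ℓ_i) |
| rule | v ∈ {p, q} | (v − p)(v − q) |
| wish of v | v ← ℓ_1 ∧ … ∧ ℓ_r, with r ≤ 2 | v(2r − 1 − 2Σ_i ℓ_i) |

A rule's term is 0 if the rule holds and at least 1 otherwise. A wish is *fulfilled* if v equals its right side, and flipping v to fulfill it lowers its term by at least 1. A wish for a disjunction is obtained by negating v and the literals. One flip changes any term by at most 3.

### 4.1 The Construction

**Layered circuits.** Let S(x) be a one-bit neighbor of x with the largest value of F. Call two wires *exclusive* if they are never both true. We compute the bits of F(x), followed by those of S(x), in layers, starting from the wires ¬x_1, x_1, …, ¬x_n, x_n. Each further layer consists of blocks placed side by side, each reading its own consecutive wires:

- A *copy* reads one wire and produces zero, one, or two copies.
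- An *and* reads two wires and produces their conjunction.
- A *mixer* reads exclusive wires p, q and produces q, p ∨ q, p.

These blocks suffice. Represent each bit by an adjacent pair of complementary wires. Mixers exchange adjacent exclusive wires, so, writing q′ for ¬q, we can perform

(p, q, q′) → (p, pq, q, q′) → (p, q′, pq, q) → (pq′, q′, pq, q) → (pq′, pq, q, q′).

A wire ¬p on the left can now pass the two products and be treated like p. This yields the four exclusive minterms of p and q. By copying, reordering, and taking disjunctions, we can exchange two adjacent bits or compute their NAND. A bit is duplicated by two copies and an exchange. Thus any Boolean circuit can be put in this form in polynomial time.

**Evaluators.** An *evaluator* has input nodes x_1, …, x_n, a *mode* node μ, and a row of *cells* for each layer, one cell per wire. A cell has seven nodes g, a, h, b, t, c, o. It also uses a node m, which is μ for the first cell of a row and the preceding cell's c otherwise. Its rules and wishes, in order, are:

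Rules: g ≤ guard; g ∈ {a, t}; t ∈ {b, c}; o ≤ a ∧ b ∧ c.

Wishes: g ← m; a ← m; h ← a ∧ t; b ← ¬a ∨ h; t ← g ∨ ¬b; c ← g ∨ ¬b; o ← m.

In the first row, the *guard* is the appropriate input literal. For a copy or an and, it is the conjunction of the o-nodes of the wires read. A mixer reading the o-nodes u, v has an extra node s with rule s ∈ {u, v}. Its three cells have guards s ∧ ¬u, s, and s ∧ ¬v, and s wishes to equal the c-node of the first of them. The o-nodes of the last row are the *outputs*.

A cell has the following plane straight-line drawing:

m = (−4, 0), g = (0, 4), c = (4, 0), o = (0, −4),
a = (−2, 0), h = (0, 0), t = (1, 1), b = (1, −1).

A row is thus a chain of diamonds, and the blocks fit between consecutive rows without crossings. All rows meet μ on the left. The outer face contains, in cyclic order, the F-outputs, the S-outputs, the inputs, and μ.

**The controller.** Take two evaluators, numbered 0 and 1, and a *selector* node d. Let F_i be the number written in binary on the F-outputs of evaluator i. Add the quadratic term

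U = −(1 − d)F_0 − dF_1.

A *gate* is a node that has a wish and occurs in no rule. For the j-th S-output y^i_j of evaluator i, add a gate z^i_j and the wishes

z^i_j ← y^i_j ∧ [d = i],  x^{1−i}_j ← z^i_j.

Use further gates to compute the modes

μ_i = [d = i] ∨ [x^i = z^{1−i}].

To draw this, put the evaluators on opposite sides of a vertical strip, with their terminals along its walls. Arrange the F-outputs, d, the S-outputs, the inputs, and the modes from top to bottom. Place each z^i_j immediately beside y^i_j. The edges of U and the edges between y^i_j and z^i_j are uncrossed, and all other controller wires can run downward. Replace each crossing by a constant-size planar acyclic circuit of NAND gates that exchanges two signals (McColl [14]). The whole network is now planar.

**Weights.** List the controller's wishes in topological order, then the cells' wishes from left to right in each row, and then those of the mixers. Give the k-th wish weight 10^{−k}.

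List the R rules from the top of each evaluator downward. Give the k-th weight W·10^{R−k+1}, where W is an integer exceeding F_0 + F_1 in every state. The energy is U plus all the weighted terms. The construction takes polynomial time.

### 4.2 The Local Minima

Fix a local minimum. Say that a node *can flip* if flipping it breaks no rule.

**Lemma 4.1** *All rules hold. No node with an unfulfilled wish can flip, except possibly an output of evaluator d that has value 1.*

PROOF: Each rule contains a node that occurs in no earlier rule and whose flip repairs it: g, t, c, o for the four cell rules, and s for the mixer rule. Repairing the first broken rule would gain more than all other terms could lose. So all rules hold.

Likewise, fulfilling a wish gains more than all later wishes can lose. This proves the claim for nodes that occur neither in U nor in a wish earlier than their own. In particular, all gates have their wishes fulfilled. Only the t-nodes and the outputs remain.

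The only earlier wish containing t is that of h. If h = 0, its term vanishes whatever t is. If h = 1, then a = t = 1, so g = 1 and the wish of t is fulfilled.

Finally, suppose an output is 0 or belongs to evaluator 1 − d. Its gate z, if it has one, is 0, and flipping the output does not increase U. So the same argument applies. □

**Lemma 4.2** *In every cell:*

1. *o ≤ g.*
2. *If m = o = 0, then g = c = 0.*
3. *If m = 1, then c = 1. If the guard also holds, then a = b = c = 1.*

PROOF: If o = 1, the rules give in turn a = b = c = 1, t = 1, and g = 1. This is (1). The rest applies Lemma 4.1 repeatedly.

We first show that g = a = 0 implies c = t = 0. Here o = h = 0, and b wishes to be 1. If b = 0, then c and t wish to be 1. If c were 0 it could flip, so c = 1, and then likewise t = 1. But now b can flip, a contradiction. Hence b = 1, and c and t wish to be 0. If c = 1, then t = 1 and c can flip. So c = 0. Then t could flip if it were 1, so t = 0.

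For (2), both g and a wish to be 0. If g = 1, then either a = t = 1 and a can flip, or else g can flip. So g = 0. Then a could flip if it were 1, so a = 0. The preceding paragraph gives c = 0.

For (3), suppose a = 0. Either g = 1, or g = t = 0 as shown above. In both cases a can flip, so in fact a = 1. If t = 1, then g = 1. If t = 0, then h = o = 0, so b wishes to be 0 and no rule prevents this, giving b = 0. In either case c wishes to be 1 and no rule prevents this, so c = 1. If the guard holds, the same reasoning gives successively g = 1, t = 1, h = 1, and b = 1. □

**Lemma 4.3** *If μ_i = 1, the outputs of evaluator i are F(x^i) and S(x^i). If μ_i = 0, all its g-nodes are 0.*

PROOF: First, g = o = 0 in every cell whose wire is false on input x^i. This follows down the rows from the guards and Lemma 4.2(1). For a mixer, note that s implies u ∨ v, so s ∧ ¬u implies v and s ∧ ¬v implies u.

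Let μ_i = 1. By Lemma 4.2(3), every m and c is 1. We show down the rows that o = 1 on every true wire. Suppose the preceding rows are correct. In a mixer with a true input, s wishes to be 1 and no rule prevents this, so s = 1. The guard of each true wire therefore holds, and a = b = c = 1 in its cell.

If its node o were 0, raising it could break only a rule of a mixer that reads it. But that mixer's other input is false and hence 0, and the guard containing ¬o belongs to a false wire, whose g is 0. No rule would break, so o = 1.

Let μ_i = 0. Then d ≠ i, so the exception in Lemma 4.1 does not apply. Work up the rows, assuming that all g-nodes and s-nodes below the current row are 0. No rule then prevents its o-nodes from being lowered. Going from left to right, each cell has m = 0, hence o = 0, hence g = c = 0 by Lemma 4.2(2). Each s feeding this row now wishes to be 0. Its two inputs are not both 1, so no rule prevents this, and s = 0. □

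**Theorem 4.4** *With arbitrary thresholds, the stable state problem for Hopfield networks with planar interconnection graphs is PLS-complete.*

PROOF: Take a stable state of the network above. It is a local minimum, and by symmetry we may assume d = 1. Write x = x^1. Then μ_1 = 1, so F_1 = F(x) and z^1 = S(x).

Suppose μ_0 = 0. By Lemma 4.3, every input of evaluator 0 can flip, so its wish is fulfilled. Thus x^0 = z^1, which makes μ_0 = 1, a contradiction. Therefore μ_0 = 1, x^0 = S(x), and F_0 = F(S(x)).

Flipping d affects no rule. It changes U by the integer F(x) − F(S(x)), and the weighted wishes by at most 1/3. Local minimality gives F(x) ≥ F(S(x)), so x solves FLIP. □

## Conclusion

Why are planar Hopfield networks without thresholds easy to stabilize? Duality turns their states into joins, and a table of joins that admits no improving exchange is already optimal. The same explanation covers all thresholds that leave the augmented graph planar. With arbitrary thresholds, planar networks are as hard to stabilize as general ones.
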